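# PHANTOM PREDICTORS AND THE LIMITS OF VARIABLE SELECTION BY VOTING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Dai, Müller and Carroll (2026) select variables in a linear model by a vote among penalized estimators with different convex losses. Their consistency theorem requires the $q$ non-zero coefficients to be of larger order than $(q/n)^{1/2}$. We give two lower bounds at this order, for fixed orthogonal designs and i.i.d. errors. The first concerns errors with a power right tail of index below one and a left tail of normal or exponential type. On a suitable high-leverage design, all convex losses simultaneously rank an irrelevant predictor at least as high as a relevant one, with probability bounded away from zero. The relevant coefficient may be any fixed multiple of $(q/n)^{1/2}$, and the losses may be chosen after seeing the data. The bound covers reweighted $L_1$ estimators that break ties toward smaller coefficients and either leave a set of control variables unpenalized, or penalize them equally and recover their signs. The second bound concerns the published implementation with quantile losses. For a design with entries $0,\pm1$ and a suitable continuous error density, it fails for all tuning parameters and thresholds if the smallest signal is $o\{(q/n)^{1/2}\}$. If $n^{1/2}\ll q\ll n$, it can fail however large the smallest signal is.

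*Key words and phrases:* Convex loss; Incidental parameters; Lower bound; Model selection consistency; Stochastic dominance.

## 1. Introduction

A penalized estimator can select the wrong variables when its loss function does not suit the error distribution. Dai, Müller and Carroll (2026), henceforth DMC, guard against this by fitting several convex losses and keeping the predictors that receive enough votes. They work with a fixed design, whose entries may diverge, and are motivated in part by errors without a mean. Their proof of consistency uses the smallest signal condition
$$\min_{j\in\mathcal Q}|\vartheta_j|\gg (q/n)^{1/2},\tag{1.1}$$
where $\mathcal Q$ is the set of relevant predictors and $q=|\mathcal Q|$.

It is natural to suspect that (1.1) is an artifact of bounding each coordinate of the estimation error by the Euclidean norm. For random designs with $p$ predictors and smooth error densities, signals of order $(\log p/n)^{1/2}$ suffice under suitable sparsity conditions (Tan, Wang and Zhou, 2022). One might also hope that a large and varied collection of losses would always contain some that expose a given irrelevant predictor.

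We show that both expectations can fail. Fitting the relevant predictors can make an irrelevant one look important, although it is orthogonal to all of them. We call it a *phantom*. In Theorem 1 the errors are skewed with infinite mean, the leverage is high, and the same phantom deceives every convex loss. Subject to conventions on control variables and ties, no vote is then consistent at signal strength $B(q/n)^{1/2}$, where $B$ is any given constant. Theorem 2 needs no such conventions. It treats the quantile procedure that DMC implement, with bounded errors, bounded design entries and vanishing leverage.

The underlying bias is of the incidental parameter type (Neyman and Scott, 1948). For a given loss, the behavior of M-estimators with many parameters, including their bias, was studied by Huber (1973), Portnoy (1985) and Mammen (1989). Such results leave open the possibility that another loss is unbiased. Among results on the whole class of convex losses, Feng et al. (2024) show that in fixed dimension and with finite Fisher information, convexity costs only a constant factor in variance. The closest lower bound we know is Theorem 4.6 of Compton and Schramm (2026). It shows that a convex loss chosen independently of the sample cannot recover the parameter exactly from a small subset of noiseless observations under a Gaussian design. A bound for arbitrary votes needs more, because the losses must fail on the same sample and in the same way. Theorem 1 establishes this, for an error distribution that does not change with $n$.

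Section 2 treats arbitrary convex losses and Section 3 the quantile implementation. Section 4 describes what remains open. Complete proofs are in the Supplementary Material below.

## 2. Voting with arbitrary convex loss functions

We write $c$ and $C$ for positive constants that may change from line to line, and $a_n\gg b_n$ if $b_n/a_n\to0$. The model is
$$Y=X\vartheta+\varepsilon .$$
The deterministic matrix $X$ has rows $X_i^{\mathrm T}$ and columns $x_0,\ldots,x_p$, where $x_0$ is the intercept column. The errors are i.i.d. with distribution function $F$. We do not center them, since the intercept is never penalized. Let $\mathcal Q=\{j\ge1:\vartheta_j\ne0\}$. The vote among estimators $\widehat\vartheta_1,\ldots,\widehat\vartheta_K$ with threshold $\alpha\in\{1,\ldots,K\}$ is
$$\widehat{\mathcal Q}(\alpha)=\Big\{j\ge1:\sum_{k=1}^K I(\widehat\vartheta_{kj}\neq0)\ge\alpha\Big\}.$$

### 2.1 A limitation shared by all convex losses

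Suppose a free parameter enters two observations with opposite signs. For every convex $\ell$,
$$\min_a\{\ell(e_1-a)+\ell(e_2+a)\}=2\ell\{(e_1+e_2)/2\}.$$
However robust the loss is, it sees only the average of the two residuals. For one-sided heavy tails, an average can be stochastically larger than a single observation. This was shown by Ibragimov (2005) for positive stable laws and by Chen, Embrechts and Wang (2025) for Pareto laws with infinite mean. A predictor that marks the paired observations then appears to have a positive effect.

We need such an ordering for the samples themselves, including their extremes, because a loss may concentrate on a few observations. We obtain it under the following condition.

**Assumption 1.** The function $F$ is continuous. For some $\rho\in(0,1)$ and $\gamma\ge1$, we have $1-F(x)\asymp x^{-\rho}$ and $-\log F(-x)\asymp x^\gamma$ as $x\to\infty$.

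Examples are the normal and double exponential laws contaminated by an arbitrarily small fixed proportion of positive Pareto outliers with index $\rho$.

### 2.2 Proposed design

Let $4=r_1<r_2<r_3\le N$ be powers of four, let $L\ge1$, and let $n\ge4NL$. Divide $4NL$ of the rows into $L$ *units*, each with four groups $G_1,\ldots,G_4$ of $N$ rows. Divide these groups into consecutive *blocks* of sizes $r_3,r_2,r_2,r_1$, respectively. Each unit has a weak predictor $j$ and a phantom $j^*$, which vanish outside the unit. With $\beta=\{n/(2N)\}^{1/2}$, their values are as follows.

| | $G_1$ | $G_2$ | $G_3$ | $G_4$ |
|---|---|---|---|---|
| Block size | $r_3$ | $r_2$ | $r_2$ | $r_1$ |
| Weak predictor $x_j$ | $0$ | $\beta$ | $-\beta$ | $0$ |
| Phantom $x_{j^*}$ | $\beta$ | $0$ | $0$ | $-\beta$ |

The remaining predictors, called *controls*, span the contrasts within blocks. For $m$ a power of four, let $H_m$ be the $m\times m$ Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^{\mathrm T}-I$. It is symmetric and orthogonal, has entries $\pm m^{-1/2}$, and satisfies $H_m\mathbf 1=\mathbf 1$.

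For a group with block size $r$, choose an orthonormal basis $v_1,\ldots,v_{r-1}$ of $\mathbf 1^\perp\subset\mathbb R^r$ such that each $v_l$ has inner product $\{r/(r-1)\}^{1/2}$ with $(1,-1,\ldots,1,-1)^{\mathrm T}$. Any orthonormal basis can be rotated into this position. The controls of the group are
$$\{n(r-1)/r\}^{1/2}\,h\otimes v_l\qquad(h\text{ a column of }H_{N/r},\ 1\le l<r),$$
extended by zero. Let $\mathcal S$ index all controls.

The controls have arbitrary positive coefficients, the weak predictors have non-zero coefficients, and the phantoms have coefficient zero. Thus $3NL\le q\le4NL$. The matrix $X^{\mathrm T}X/n$ is diagonal with entries in $[3/4,1]$. For fixed block sizes, $\max_{i,j}|X_{ij}|\le C(Ln/q)^{1/2}$.

### 2.3 A lower bound for weighted $L_1$ penalties

Consider minimizers of
$$\sum_{i=1}^n\ell(Y_i-X_i^{\mathrm T}\theta)+\sum_{j=1}^pw_j|\theta_j|,\tag{2.1}$$
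where $\ell:\mathbb R\to\mathbb R$ is convex and $w_j\ge0$. Ties are broken in favor of the smallest value of $\sum_{j\ge1,\,j\notin\mathcal S}|\theta_j|$.

We call an estimator *eligible* if it is the last member of a finite sequence $\theta^{(0)}=0,\theta^{(1)},\theta^{(2)},\ldots$ in which each $\theta^{(l)}$, $l\ge1$, is such a minimizer and the following conditions hold.

- **(E1)** For $j\notin\mathcal S$, $w_j=g(|\theta^{(l-1)}_j|)$ with $g$ nonincreasing.
- **(E2)** Either $w_j=0$ for all $j\in\mathcal S$, or these weights are equal and $\theta^{(l)}_j>0$ for all $j\in\mathcal S$.

The functions $\ell$ and $g$ may change at each stage. They may depend in any way on the data, on $F$ and on $\vartheta$.

With unpenalized controls, this class contains ordinary M-estimators, the Lasso, the adaptive Lasso with finite weights, and all iterates of the local linear approximation to SCAD (Zou and Li, 2008). It also contains the two-stage estimator (3.1) below, with any convex loss, whenever its initial estimate is at least $3.7\lambda$ on every control. In that case the weights vanish on the controls, as they are designed to do.

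**Theorem 1.** *Let $F$ satisfy Assumption 1 and let $B>0$. There are block sizes and constants $c,N_0>0$, depending only on $F$ and $B$, with the following property. Consider the design of Section 2.2 with $N\ge N_0$, and suppose that every weak predictor satisfies*
$$0<|\vartheta_j|\le B\{q/(Ln)\}^{1/2}.$$
*With probability at least $1-e^{-cL}$, there are at least $cL$ weak predictors $j$ such that*
$$|\widehat\theta_{j^*}|\ge|\widehat\theta_j|\quad\text{for every eligible estimator }\widehat\theta.\tag{2.2}$$
*On this event, every vote among eligible estimators makes at least $cL$ selection errors, whatever $K$ and $\alpha$ are. In particular, $\widehat{\mathcal Q}(\alpha)\neq\mathcal Q$.*

**Remark 1.** Take $L=1$ and large control coefficients. The design entries are then $O\{(n/q)^{1/2}\}$, and no vote among eligible estimators is consistent at smallest signal $B(q/n)^{1/2}$. For this class, therefore, "$\gg$" in (1.1) cannot be replaced by "$\ge B$" for any constant $B$. If the weak signals are $o\{(q/n)^{1/2}\}$, we may let $L\to\infty$ slowly, and the probability of failure tends to one. Inequality (2.2) also defeats votes with unequal nonnegative voting weights. The proof is unchanged if we append irrelevant columns that vanish on the $4NL$ rows, so $p$ may exceed $n$.

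**Remark 2.** Inequality (2.2) implies $\max(|\widehat\theta_j-\vartheta_j|,|\widehat\theta_{j^*}-\vartheta_{j^*}|)\ge|\vartheta_j|/2$. Take $L=1$ and $q\asymp n$. We obtain a bounded orthogonal design on which no convex M-estimator, with ties broken as above, is consistent for these two coefficients.

These coefficients are nevertheless easy to estimate. For $j\notin\mathcal S$, $j\ge1$, cut each of the two groups on which $x_j\ne0$ into consecutive runs of $r_3$ rows. Subtract the mean of $Y$ over the $l$th run with $x_j<0$ from its mean over the $l$th run with $x_j>0$. Let $\check\vartheta_j$ be the median of these differences, divided by $2\beta$.

**Proposition 1.** *In the setting of Theorem 1, for every weak or phantom predictor $j$,*
$$\mathrm{pr}(|\check\vartheta_j-\vartheta_j|>u)\le2\exp(-cnu^2),\qquad 0<u\le B\{q/(Ln)\}^{1/2}.$$
*If all weak coefficients equal $b>0$, then $\mathcal S\cup\{j:|\check\vartheta_j|>b/2\}$ equals $\mathcal Q$ with probability at least $1-4L\exp(-cnb^2)$.*

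**Remark 3.** This rule uses knowledge of $\mathcal S$, which eligible estimators may also use. For $L=1$ it needs only $b\gg n^{-1/2}$, so voting among convex losses loses a factor of at least order $q^{1/2}$ in signal strength. The infinite mean is essential for this design. If $E|\varepsilon_1|<\infty$, $L$ is fixed and $N\to\infty$, the law of large numbers shows that least squares estimates the weak and phantom coefficients with error $o_p\{(q/n)^{1/2}\}$.

## 3. The quantile implementation

DMC use the losses $\ell_k(x)=x\{\tau_k-I(x<0)\}$ with $\tau_k=k/(K+1)$. For $\lambda_k>0$, an initial estimator $\widetilde\vartheta_k$ minimizes (2.1) with $\ell=\ell_k$ and $w_j=n\lambda_k$. The voter $\widehat\vartheta_k$ then minimizes (2.1) with $w_j=n\lambda_kd_{kj}$, where
$$d_{kj}=\min\big\{1,\ (3.7\lambda_k-|\widetilde\vartheta_{kj}|)_+/(2.7\lambda_k)\big\}.\tag{3.1}$$
We now study exactly this procedure. We impose neither (E2) nor a rule for ties.

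**Theorem 2.** *Fix $K\ge1$. Let $s\to\infty$ through powers of four and $m\to\infty$ through powers of two. Put*
$$n=16ms,\qquad q=\{512K(K+1)^2+1\}s+1,\qquad p=q+2.$$
*There are designs with entries in $\{0,\pm1\}$, and with $X^{\mathrm T}X/n$ diagonal with entries in $[1/8,1]$, for which the following holds. Let $b_n>0$ satisfy*
$$\min(b_n,q^{-1/2})=o\{(q/n)^{1/2}\}.\tag{3.2}$$
*Then there are a continuous error density $f:[0,1]\to[1/2,3/2]$, not depending on $n$, and parameters with $|\mathcal Q|=q$ and $\min_{j\in\mathcal Q}|\vartheta_j|=b_n$, such that*
$$\mathrm{pr}\{\widehat{\mathcal Q}(\alpha)=\mathcal Q\text{ for some }\alpha,\ \lambda_1,\ldots,\lambda_K\text{ and choice of minimizers}\}\to0 .$$

**Remark 4.** Condition (3.2) holds whenever $b_n=o\{(q/n)^{1/2}\}$. The distribution function has a positive derivative at each of the $K$ quantiles, which is the condition DMC give for these losses. All leverages are $O(q/n)$. Thus the order in (1.1) cannot be lowered for their implementation, even without heavy tails or influential rows. On the same design, Hoeffding's inequality shows that each least squares slope is within $u$ of its target with probability at least $1-2e^{-nu^2/4}$. A suitably tuned Lasso with the quadratic loss is therefore consistent once $b_n\gg(\log q/n)^{1/2}$.

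**Remark 5.** Condition (3.2) also holds for every $b_n$ if $q\gg n^{1/2}$. DMC allow $q=O(n^\nu)$ for any $\nu<1$, and contrast this with the condition $q=o(n^{1/2})$ of Fan, Fan and Barut (2014). Theorem 2 shows that, with the weights (3.1) and merely continuous densities, no general guarantee is possible beyond order $n^{1/2}$. This does not contradict their theorem, which makes further assumptions on the design, the tuning parameters and the realized weights. We do not claim that those assumptions hold in our examples.

## 4. Concluding remarks

A vote removes an irrelevant predictor when the voters disagree about it. In Theorem 1 the bias arises from Jensen's inequality, so changing the convex loss does not produce the disagreement that is needed.

Both results are worst-case bounds, and we prove no new upper bound for voting. Theorem 1 uses leverages bounded away from zero and does not cover voters that violate (E2). The density in Theorem 2 depends on $K$ and on the sequences in the statement, and it is not Lipschitz at the quantiles. We do not know whether one phantom can deceive all convex losses when the largest leverage tends to zero.

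## Supplementary Material

### S1. Proof of Theorem 1

Put $\delta=2B$ and $A=32^2$. Since $q\le4NL$, every weak predictor satisfies $\beta|\vartheta_j|\le\delta$. Let $F_r$ be the distribution function of the mean of $r$ errors, and write $\bar G=1-G$. We write $H\prec G$ if, for every $x$,
$$G(x+\delta)\le H(x)/A\quad\text{or}\quad\bar G(x+\delta)\ge A\bar H(x).\tag{S.1}$$

**Lemma 1.** *If $F$ satisfies Assumption 1, then so does every $F_r$, and $F\prec F_r$ for all large $r$.*

*Proof.* For $x>0$ we have
$$\bar F(rx)\bar F(0)^{r-1}\le\bar F_r(x)\le r\bar F(x),\qquad F(-x)^r\le F_r(-x)\le rF(-x).$$
This proves the first claim. Since $E\varepsilon_1^+=\infty$ and $E\varepsilon_1^-<\infty$, the mean of $r$ errors tends to $+\infty$ in probability. We verify (S.1) on three ranges.

Fix $y_0\ge\max(1,\delta)$ with $\bar F(y_0)\le1/(8A)$, and let $x\ge y_0$. Let $W$ count the indices $i\le r$ such that $\varepsilon_i>2rx$ and the other $r-1$ errors have a nonnegative sum. Put $\mu=r\bar F(2rx)$. For large $r$, uniformly in $x$, we have $EW\ge\mu/2$ and $EW^2\le\mu+\mu^2$. Hence
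$$\bar F_r(x+\delta)\ge\mathrm{pr}(W>0)\ge\frac{(EW)^2}{EW^2}\ge\frac{\min(\mu,1)}8 .$$
Since $\mu\ge cr^{1-\rho}\bar F(x)$, the second alternative in (S.1) holds for all $x\ge y_0$ when $r$ is large.

Next choose $\zeta>0$ with $\Lambda=E\exp\{\zeta(\varepsilon_1^-)^\gamma\}<\infty$. By the inequalities of Jensen and Markov, there is $y_1\ge\max(1,2\delta)$, independent of $r$, such that
$$F_r(-y+\delta)\le[\Lambda\exp\{-\zeta(y/2)^\gamma\}]^r\le\exp(-cry^\gamma)\qquad(y\ge y_1).$$
Since $F(-y)\ge\exp(-Cy^\gamma)$, the first alternative holds for all $x\le-y_1$ when $r$ is large. It also holds on $[-y_1,y_0]$, because $F_r(y_0+\delta)\to0$ and $F(-y_1)>0$. ∎

Applying Lemma 1 twice, we choose powers of four $4=r_1<r_2<r_3$ with $F_{r_1}\prec F_{r_2}\prec F_{r_3}$. Set $J=r_3$ and $N_0=2r_3^2$.

Within a unit, replace each error by the mean of its block. Let $e_{g1}\le\cdots\le e_{gN}$ be the resulting values in $G_g$. Call the unit *ordered* if
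$$e_{4i}+\delta\le e_{gi}\le e_{1i}-\delta\qquad(g=2,3;\ i=1,\ldots,N).\tag{S.2}$$

**Lemma 2.** *There is $\pi>0$ such that, for all $N\ge N_0$, a unit is ordered with probability at least $\pi$.*

*Proof.* Let $\Gamma$ be the empirical distribution function of independent uniform variables $U_1,\ldots,U_m$. Consider the properties

(a) $\Gamma(u)\le32u$ for all $u\in[0,1]$;

(b) $\Gamma(u-)\ge u/32$ whenever $32/m\le u\le1$.

Property (a) has probability $31/32$, by the identity $\mathrm{pr}\{\sup_u\Gamma(u)/u>t\}=1/t$ for $t\ge1$ (Daniels, 1945). Property (b) holds if, for each integer $1\le i\le m/32$, more than $i$ observations lie below $32i/m$. By Chernoff's bound it fails with probability at most $\sum_{i\ge1}e^{-4i}<1/32$.

Transform the block means of each group into uniform variables by their distribution function. For $G_2$ and $G_3$, require (a) and (b) for both $(U_i)$ and $(1-U_i)$. These eight requirements hold together with probability at least $3/4$.

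For $G_1$, where $m=N/r_3\ge2J$, require (a) for $(U_i)$, (b) for $(1-U_i)$, and
$$\min_iU_i>J/m,\qquad\min_i(1-U_i)<1/(Jm).$$
All four events are increasing in each $U_i$. Increasing events of independent variables are positively correlated (Harris, 1960). Their intersection therefore has probability at least $(31/32)^2\,4^{-J}(1-e^{-1/J})$.

Write $G=F_{r_3}$ and $H=F_{r_2}$. Let $\widehat G$ be the empirical distribution function of the block means in $G_1$, and $\widehat H$ that of either middle group, which has $m'=N/r_2$ blocks. The ratio $m'/m$ lies in $[1/J,J]$. Our requirements give

- $\widehat G\le32G$ everywhere, and $\widehat G=0$ where $G\le J/m$;
- $1-\widehat G\ge\bar G/32$ where $\bar G\ge1/(Jm)$.

We claim that $\widehat G(x+\delta)\le\widehat H(x)$ for all $x$.

Suppose the first alternative in (S.1) holds. If $H(x)\ge32/m'$, then $\widehat G(x+\delta)\le H(x)/32\le\widehat H(x)$. Otherwise $G(x+\delta)\le1/m'\le J/m$, so $\widehat G(x+\delta)=0$.

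Suppose the second alternative holds. We may assume $\widehat H(x)<1$, so that $1/m'\le1-\widehat H(x)\le32\bar H(x)$. Then $\bar G(x+\delta)\ge1/(Jm)$, and
$$1-\widehat G(x+\delta)\ge32\bar H(x)\ge1-\widehat H(x).$$

This proves the claim, and with it the upper inequalities in (S.2). Changing the signs of all variables interchanges the two alternatives in (S.1) and reverses the order $\prec$. The requirements on the middle groups are unaffected by this change. The reflected requirements on $G_4$ therefore give the lower inequalities. The four groups are independent, which completes the proof. ∎

The next lemma uses the idea of monotone comparison of minimizers (Topkis, 1978).

**Lemma 3.** *Let $j$ and $j^*$ be the weak predictor and the phantom of an ordered unit. Let $\widehat\theta$ minimize (2.1), with ties broken as in Section 2.3. If (E2) holds and $w_{j^*}\le w_j$, then $|\widehat\theta_{j^*}|\ge|\widehat\theta_j|$.*

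*Proof.* Let $w$ be the common weight of the controls. Replace their penalty by the linear function $w\sum_{l\in\mathcal S}\theta_l$. By (E2), this does not change the objective near $\widehat\theta$. By convexity, $\widehat\theta$ minimizes the new objective. It still obeys the rule for ties, since otherwise a short move toward a preferred minimizer would violate the rule for the original objective.

Let $z$ alternate between $1$ and $-1$ on the rows of the units and vanish elsewhere. By construction, $x_l^{\mathrm T}z=n^{1/2}$ for $l\in\mathcal S$, and $x_l^{\mathrm T}z=0$ for all other columns. Put $\kappa=wn^{-1/2}$ and $R=Y-X\theta$. Up to a constant, the new objective is
$$\sum_i\{\ell(R_i)-\kappa z_iR_i\}+\sum_{l\ge1,\,l\notin\mathcal S}w_l|\theta_l|.$$

The control coefficients can change the residuals in each block arbitrarily, subject to preserving their mean. Apply Jensen's inequality separately to the rows with $z_i=1$ and $z_i=-1$. The smallest contribution of a block of size $r$ with mean residual $u$ is then $r\ell_\kappa(u)$, where
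$$\ell_\kappa(u)=\min_a\big[\{\ell(u+a)+\ell(u-a)\}/2-\kappa a\big].$$

To see that this minimum exists, note that it is attained at the values of $u$ produced by $\widehat\theta$. Hence $2\kappa$ is a difference of two subgradients of $\ell$. For any $u$, the expression in brackets is therefore nondecreasing for large $a$, and it is nonincreasing for $a\le0$. Thus the minimum is attained for every $u$. The function $\ell_\kappa$ is finite and convex, and it does not depend on the block size.

Fix $t=\widehat\theta_0-\vartheta_0$ and minimize over the controls. The terms involving $\theta_j$ and $\theta_{j^*}$ become $T(\theta_j)+w_j|\theta_j|$ and $P(\theta_{j^*})+w_{j^*}|\theta_{j^*}|$, where
$$T(x)=\sum_{i=1}^N\{\ell_\kappa(e_{2i}+\beta\vartheta_j-t-\beta x)+\ell_\kappa(e_{3i}-\beta\vartheta_j-t+\beta x)\},$$
$$P(x)=\sum_{i=1}^N\{\ell_\kappa(e_{1i}-t-\beta x)+\ell_\kappa(e_{4i}-t+\beta x)\}.$$
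By (S.2), both $e_{2i}+\beta\vartheta_j$ and $e_{3i}-\beta\vartheta_j$ lie in $[e_{4i},e_{1i}]$. A convex function has nondecreasing increments. Consequently, $P(x)-T(\sigma x)$ is nonincreasing in $x$ for each $\sigma\in\{-1,1\}$.

Suppose that $y^*=|\widehat\theta_{j^*}|$ is smaller than $y=|\widehat\theta_j|$, and let $\sigma$ be the sign of $\widehat\theta_j$. Minimality and the rule for ties give $T(\sigma y)+w_jy<T(\sigma y^*)+w_jy^*$. Hence
$$P(y)-P(y^*)\le T(\sigma y)-T(\sigma y^*)<-w_j(y-y^*)\le-w_{j^*}(y-y^*).$$
However, the convex function $P(x)+w_{j^*}|x|$ is minimized at $\widehat\theta_{j^*}\le y^*$, so it is nondecreasing on $[y^*,\infty)$. This is a contradiction. ∎

We now finish the proof of the theorem. The units are independent. By Lemma 2 and Chernoff's bound, at least $\pi L/2$ of them are ordered with probability at least $1-e^{-\pi L/8}$. This event depends only on the errors.

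In an ordered unit, the inequality in (2.2) holds for $\theta^{(0)}=0$. If it holds at one stage, then (E1) gives $w_{j^*}\le w_j$ at the next, and Lemma 3 applies. This proves (2.2) by induction. Every voter that selects $j$ thus also selects $j^*$, so the vote either omits $j$ or includes $j^*$. Take $c=\pi/8$. ∎

### S2. Proof of Proposition 1

Each run is a union of blocks, so the controls do not contribute to its mean. The $N/r_3$ scaled differences are therefore independent copies of $\vartheta_j+(\xi-\xi')/(2\beta)$, where $\xi$ and $\xi'$ are independent with law $F_{r_3}$.

Choose an interval of length $D$ that has probability at least $1/2$ under $F_{r_3}$, and divide it into $\lceil D/y\rceil$ pieces of length at most $y$. The Cauchy–Schwarz inequality gives
$$\mathrm{pr}(|\xi-\xi'|\le y)\ge\frac1{4\lceil D/y\rceil}\ge\frac y{4(D+y)}.$$
In the stated range, $\beta u\le2B$. By symmetry, a scaled difference exceeds $\vartheta_j+u$ with probability at most $1/2-c\beta u$, and the same bound holds for falling below $\vartheta_j-u$. Hoeffding's inequality and $N\beta^2=n/2$ give the first claim. The second follows by taking $u=b/3$ and summing over the $2L$ predictors. ∎

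### S3. Proof of Theorem 2

**The design.** Write $b=b_n$, $N=n/8=2ms$ and $D=512K(K+1)^2$. Split the rows into groups $G_1,\ldots,G_4$ of size $N$ and a group $G_5$ of size $4N$. Divide $G_1$ into $s$ blocks of size $2m$. Let $z$ alternate between $1$ and $-1$ on $G_1$ and vanish elsewhere. The columns are as follows, with all unspecified entries equal to zero.

- The column $x_1$ is $1$ on $G_2$ and $-1$ on $G_3$.
- The phantom $x_2$ is $1$ on $G_1$ and $-1$ on $G_4$.
- The column $x_3$ is $1$ on $G_1\cup\cdots\cup G_4$ and $-1$ on $G_5$.
- For each column $h$ of $s^{1/2}H_s$, there is a column equal to $h_lz_i$ in row $i$ of block $l$. These $s$ columns form $\mathcal S$.
- On $G_5$, take $Ds$ columns of the Sylvester–Hadamard matrix of order $4N$, other than its constant column. These form $\mathcal S'$, and they exist for large $m$.

The design has the stated properties. Moreover, $x_j^{\mathrm T}z=2ms^{1/2}$ for $j\in\mathcal S$, and $x_j^{\mathrm T}z=0$ otherwise.

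Set $\vartheta_j=b$ on $\{1\}\cup\mathcal S'$ and $\vartheta_j=17(K+1)(2+qb)$ on $\mathcal S$. All other coefficients are zero. Define
$$\eta=\min(b,s^{-1/2})+s^{1/4}n^{-1/2},\qquad \chi_n=\eta m^{1/2}+m^{-1/5}.$$
By (3.2), $\chi_n\to0$. Also $n\eta^2\to\infty$.

**The density.** Writing $m=m_n$, put
$$\omega(x)=\min\Big[\tfrac12,\ \sup_n\chi_n^{1/2}\min(1,xm_n^{1/2})\Big]\qquad(x\ge0).$$
This function is nondecreasing and vanishes at zero. It is continuous because $\chi_n\to0$. For large $n$ it satisfies $\omega(m^{-1/2})\ge\chi_n^{1/2}$.

Let $f-1$ be the restriction to $[0,1]$ of the odd function with period $1/(K+1)$ that equals
$$-\min[\omega(x),\ \omega\{1/(2K+2)-x\}]\quad\text{for }0\le x\le1/(2K+2).$$
Then $f$ is a continuous density on $[0,1]$ with values in $[1/2,3/2]$. With $\Omega(x)=\int_0^x\omega$, each $\tau\in\{\tau_1,\ldots,\tau_K\}$ satisfies
$$F(\tau+x)=\tau+x-\Omega(|x|)\qquad\text{for }|x|\le1/(4K+4).\tag{S.3}$$

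Let $\widehat F_l^\pm$ be the empirical distribution functions of the $m$ errors in block $l$ with $z_i=\pm1$. Define the nondecreasing functions
$$W_l(t)=\max_a\min\{\widehat F_l^+(t+a),\widehat F_l^-(t-a)\},\qquad\overline W(t)=s^{-1}\sum_{l=1}^sW_l(t).$$

**Lemma 4.** *With probability tending to one, $\overline W(\tau_k+20\eta)<\tau_k-19\eta$ for all $k$.*

*Proof.* Fix $\tau=\tau_k$ and a block, whose index we omit. Put $y=20\eta$, and define $Z$ and $V$ by $\widehat F^\pm(\tau)=Z\mp V$. Then $EZ=\tau$, and $m^{1/2}V$ has a nondegenerate centered normal limit. Let
$$R=\max_\pm\sup_{|x|\le m^{-2/5}}|\widehat F^\pm(\tau+x)-\widehat F^\pm(\tau)-F(\tau+x)+\tau|.$$
On either side of $\tau$, the increments are distributed, up to sign, as $\Gamma(u)-u$ on a range $0\le u\le\frac32m^{-2/5}$. Here $\Gamma$ is a uniform empirical distribution function. Doob's inequality for the martingale $\{\Gamma(u)-u\}/(1-u)$ gives $ER=O(m^{-7/10})$.

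Considering $a\le V$ and $a\ge V$ separately shows that
$$W(\tau+y)\le\max\{\widehat F^+(\tau+y+V),\ \widehat F^-(\tau+y-V)\}.$$
By Hoeffding's inequality, $|V|+y\le m^{-2/5}$ except with probability at most $2\exp(-cm^{1/5})$. In that case (S.3) and $\omega\le1/2$ yield
$$W(\tau+y)\le Z+2y-\Omega(|V|)+R.$$
Furthermore,
$$E\Omega(|V|)\ge\mathrm{pr}(|V|\ge2m^{-1/2})\,m^{-1/2}\omega(m^{-1/2})\ge c\chi_n^{1/2}m^{-1/2}.$$
All variables involved are bounded, so for large $n$,
$$EW(\tau+y)\le\tau-c\chi_n^{1/2}m^{-1/2}+O(\chi_nm^{-1/2})\le\tau-20\eta .$$

Changing one error changes $W$ by at most $1/m$. The Efron–Stein inequality and the independence of the blocks give $\mathrm{var}\{\overline W(\tau+y)\}\le1/(ms)=o(\eta^2)$. Chebyshev's inequality completes the proof. ∎

Let $\Delta$ be the largest uniform distance between $F$ and the empirical distribution functions of the errors in $G_2$, $G_3$ and $G_4$. With probability tending to one, $\Delta\le s^{1/4}n^{-1/2}$. We work on the intersection of this event with that of Lemma 4, and take $n$ large. The rest of the argument is deterministic. Suppose that $\widehat{\mathcal Q}(\alpha)=\mathcal Q$.

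Consider a minimizer $\theta$ at either stage, with level $\tau$, tuning parameter $\lambda$ and weights $d_j\in[0,1]$. At the first stage all $d_j$ equal one. By the optimality conditions there are $u_i\in[0,1]$, equal to one for negative residuals and zero for positive residuals, such that $\psi_i=\tau-u_i$ satisfies
$$x_0^{\mathrm T}\psi=0,\qquad|x_j^{\mathrm T}\psi|\le n\lambda d_j,\qquad x_j^{\mathrm T}\psi=n\lambda d_j\,\mathrm{sign}(\theta_j)\ \text{ if }\theta_j\ne0.\tag{S.4}$$
Let $\bar u_g$ be the mean of $u_i$ over $G_g$, and put $t=\theta_0+\theta_3$. Then
$$|\bar u_2-F(t+\theta_1-b)|\le\Delta,\qquad|\bar u_3-F(t-\theta_1+b)|\le\Delta.\tag{S.5}$$

**Step 1: at least $\alpha$ voters have $\lambda\le\lambda_*=1/\{16(K+1)s^{1/2}\}$.** Bessel's inequality gives $\sum_j(x_j^{\mathrm T}\psi)^2\le n^2$. By (S.4), each stage therefore selects at most $\lambda^{-2}$ predictors of weight one. Counting through the dual solution in this way follows Belloni and Chernozhukov (2011).

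Weights below one occur only on the support of the initial estimator, so a voter selects at most $2\lambda^{-2}$ predictors. The voters with $\lambda>\lambda_*$ together select at most $2K\lambda_*^{-2}=Ds<q$. Some relevant predictor must obtain all of its votes from the other voters.

**Step 2: at least $\alpha$ voters have $\lambda\le b+\Delta$.** Suppose $d_1=1$. If $\theta_1>0$, then (S.4) and (S.5) give
$$8\lambda=\bar u_3-\bar u_2\le F(t+b)-F(t-b)+2\Delta\le3b+2\Delta.$$
If $\theta_1<0$, they give $8\lambda=\bar u_2-\bar u_3\le2\Delta$. A voter with $\lambda>b+\Delta$ therefore omits predictor 1 at the first stage, keeps $d_1=1$, and omits it again. Since predictor 1 is relevant, the claim follows.

By Steps 1 and 2, the $\alpha$ smallest tuning parameters are at most $\min(\lambda_*,b+\Delta)$, which is at most $\eta$. We show that each of the corresponding voters selects the phantom.

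**Step 3: these voters have zero weights on $\mathcal S$.** Let $v=\widetilde\vartheta-\vartheta$ be the error of the initial estimator. Compare the first-stage objective at $\widetilde\vartheta$ and at $\vartheta$. Since $|x|/(K+1)\le\ell_k(x)\le|x|$ and $|\varepsilon_i|\le1$,
$$\frac{\|Xv\|_1}{K+1}\le2n+n\lambda qb+n\lambda\Big|\sum_{j\in\mathcal S}v_j\Big|.$$
The last term equals $n\lambda|z^{\mathrm T}Xv|/(2ms^{1/2})$. As $\lambda\le\lambda_*$, it is at most $\|Xv\|_1/(2K+2)$. Thus $\|Xv\|_1\le2(K+1)n(2+qb)$. For $j\in\mathcal S$,
$$|v_j|=|x_j^{\mathrm T}Xv|/N\le16(K+1)(2+qb).$$
It follows that $\widetilde\vartheta_j\ge4>3.7\lambda$, so $d_j=0$.

**Step 4: these voters select the phantom.** Suppose that $\theta_2=0$ at the second stage. Then $|\bar u_4-F(t)|\le\Delta\le\eta$. Applying (S.4) to $x_1$, $x_2$ and $(x_0+x_3)/2$ gives
$$|\bar u_2-\bar u_3|\le8\eta,\qquad|\bar u_1-\bar u_4|\le8\eta,\qquad\Big|\sum_{g=1}^4\bar u_g-4\tau\Big|\le4\eta.$$
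The number $F(t)$ lies between the two values of $F$ in (S.5). Hence $|\bar u_g-F(t)|\le9\eta$ for $g=1,\ldots,4$, and so $|F(t)-\tau|\le10\eta$. Since $F(\tau)=\tau$ and $f\ge1/2$, we obtain
$$\bar u_1\ge\tau-19\eta,\qquad t\le\tau+20\eta.$$

The residuals in block $l$ of $G_1$ have the form $\varepsilon_i-t-z_ia_l$ for some $a_l$. By Step 3, $x_j^{\mathrm T}\psi=0$ for all $j\in\mathcal S$. Because $H_s$ is invertible, the $u_i$ have the same mean over the rows with $z_i=1$ and the rows with $z_i=-1$ in each block. This common mean is at most
$$\min\{\widehat F_l^+(t+a_l),\widehat F_l^-(t-a_l)\}\le W_l(t).$$
Averaging over the blocks gives $\tau-19\eta\le\bar u_1\le\overline W(\tau+20\eta)$, contrary to Lemma 4.

The irrelevant predictor 2 thus receives at least $\alpha$ votes, which contradicts $\widehat{\mathcal Q}(\alpha)=\mathcal Q$. ∎
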